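# The Value of Relaxed Second-Order Conditions in Branch-and-Bound for Box QP

Claude

*Autonomous unpublished manuscript*

## Abstract

Burer and Chen added a relaxation of the second-order optimality condition to Shor's relaxation of box-constrained quadratic programming. The root bound did not change, but their branch-and-bound trees became smaller. We determine how far this gain can be pushed. First, on every instance and at every node, their matrix constraints use only the signs of the diagonal of the Hessian. We repair this with $n$ linear inequalities.

We then analyze their uniform random instances, assuming an optimal incumbent and a fixed relative tolerance of at most $0.03$. Under their bisection rule, with high probability, their relaxation needs exponentially fewer nodes than Shor's, and the repaired relaxation needs exponentially fewer again. No further exponential factor can be saved by any convex constraint on $(x,\operatorname{diag}X)$ that is valid for the second-order condition. The exponential advantage of the repaired relaxation over Shor's, and its optimality in this sense, persist when each relaxation is given its best coordinate branching tree.

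## 1 Introduction

We consider the box-constrained quadratic program

$$f^*:=\min\Big\{f(x):=\tfrac12x^TQx+c^Tx\ :\ 0\le x\le e\Big\},\tag{1}$$

where $Q$ is symmetric and $e$ is the all-ones vector. Writing $\mathcal I(x):=\{i:0<x_i<1\}$, every minimizer satisfies the second-order, or *local convexity*, condition

$$Q_{\mathcal I(x)\mathcal I(x)}\succeq0.\tag{2}$$

Burer and Chen (2007) observed that (2) is equivalent to $Q\circ ww^T\succeq0$ for $w=x\circ(e-x)$. Replacing $ww^T$ by a matrix variable $W$, they strengthened the relaxation (SDP$_0$) of Shor (1987) to a relaxation (SDP$_2$). They proved that the two have the same value on the whole box, even when relaxed first-order conditions are included. On the smaller boxes of branch-and-bound, however, (SDP$_2$) did better. For random instances with $n=20$, it needed on average 70–77% as many nodes. We ask where this saving comes from, how it grows with $n$, and how much more can be obtained.

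Several earlier works are relevant.

- Vandenbussche and Nemhauser (2005) use the first-order conditions in branch-and-cut. Yıldırım (2025) extends the first-order part of the root equivalence to finite RLT and SDP-RLT bounds for general quadratic programs.
- A variable with $Q_{ii}<0$ is binary at every minimizer. This observation goes back to Rosenberg (1972) and Hansen et al. (1993). Bonami et al. (2018) exploit integrality in branching, and Galli and Letchford (2018) base a heuristic on making variables binary.
- Chen et al. (2013) use optimality conditions to show that random quadratic programs on the simplex have solutions on small faces.
- Exponential lower bounds on tree size are familiar in integer programming; see Chvátal (1980) and Dey et al. (2023).

Our subject is the *ratio* between the trees produced by different relaxations of (2) on the same instance. We know of no earlier asymptotic result on it.

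The paper is organized as follows. Section 2 introduces two more relaxations. The first, (SDP$_+$), adds $\operatorname{diag}(W)\le w/4$ to (SDP$_2$). The second, (SDP$_*$), is a benchmark that imposes the exact convex hull of (2) in the variables $(x,\operatorname{diag}X)$. In Section 3, we show that (SDP$_2$) amounts exactly to the classical rule for $Q_{ii}<0$. Section 4 establishes the properties of random instances that we need.

Sections 5 and 6 contain the main results. Both assume uniform random data, an optimal incumbent, and a fixed tolerance of at most $0.03$. Let $N_0,N_2,N_+,N_*$ be the numbers of nodes that are branched under Burer and Chen's bisection rule. Theorem 5.2 shows that, for some constant $\lambda>0$ and with high probability,

$$N_0\ge2^{\lambda n}N_2,\qquad N_2\ge2^{\lambda n}N_+,\qquad N_*\le N_+\le2^{o(n)}N_*.$$

Thus two successive exponential savings are available, and (SDP$_*$) offers no third. Theorem 6.1 compares the smallest trees under arbitrary choices of branching variables and branching points. It shows that no such choice lets (SDP$_0$) catch up with (SDP$_+$). Our optimality statements do not cover constraints derived from the first-order conditions, or constraints on the off-diagonal entries of $X$.

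### 1.1 Notation and terminology

We use $\circ$ for the Hadamard product and $\bullet$ for the trace inner product. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $[n]:=\{1,\dots,n\}$.

A *box* is a set $B=\prod_i[l_i,u_i]$ contained in the cube $B_0:=[0,1]^n$, and $[l_i,u_i]$ is its $i$-th *edge*. Coordinate $i$ is *fixed* if this edge is $\{0\}$ or $\{1\}$, and *free* if it is $[0,1]$. A *face* is a box whose coordinates are all fixed or free. A *half-box* is a box whose edges are all $[0,1]$, $[0,\frac12]$ or $[\frac12,1]$.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. In probabilistic arguments we take $n$ sufficiently large. Formulations and numbering attributed to Burer and Chen are those of their 2007 manuscript.

## 2 Semidefinite Relaxations

### 2.1 The relaxations (SDP$_0$) and (SDP$_2$)

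For a pair $(x,X)$, put $\Sigma:=X-xx^T$ and $w:=x-\operatorname{diag}(X)$. Shor's relaxation on a box $B$ minimizes

$$\tfrac12Q\bullet X+c^Tx=f(x)+\tfrac12Q\bullet\Sigma$$

over the set $\mathcal S(B)$ defined by

$$l\le x\le u,\qquad\Sigma\succeq0,\qquad\Sigma_{ii}\le(x_i-l_i)(u_i-x_i)\quad\forall\,i.\tag{3}$$

This is (SDP$_0$), problem (10) of Burer and Chen. Since $w_i=x_i(1-x_i)-\Sigma_{ii}$, every feasible pair satisfies

$$(1-l_i-u_i)x_i+l_iu_i\ \le\ w_i\ \le\ \tfrac14.\tag{4}$$

The left side is the chord of $t(1-t)$ over $[l_i,u_i]$, so $w\ge0$.

The relaxation (SDP$_2$), their problem (11), adds a variable $W$ with

$$W\succeq ww^T,\qquad Q\circ W\succeq0.\tag{5}$$

### 2.2 The bounded relaxation (SDP$_+$) and the benchmark (SDP$_*$)

Because $0\le w_i\le\frac14$, the bound-factor product of Sherali and Adams (1997) gives

$$\operatorname{diag}(W)\le\tfrac14w.\tag{6}$$

We let (SDP$_+$) be (SDP$_2$) together with (6). We let (SDP$_*$) be (SDP$_0$) together with

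$$(x,\operatorname{diag}X)\in\operatorname{conv}\{(z,z\circ z)\ :\ z\in B,\ z\text{ satisfies (2)}\}.\tag{7}$$

Constraint (7) implies every convex constraint on $(x,\operatorname{diag}X)$ that is valid for the points of $B$ satisfying (2), however many auxiliary variables are used to describe it.

Denote the four optimal values by $L_0(B)$, $L_2(B)$, $L_+(B)$ and $L_*(B)$, with value $+\infty$ in case of infeasibility. None of them decreases when $B$ shrinks.

**Proposition 2.1.** *For every box $B$ and every $z\in B$ satisfying (2),*

$$L_0(B)\le L_2(B)\le L_+(B)\le L_*(B)\le f(z).$$

*The four bounds coincide for $B=B_0$.*

*Proof.* Only the third inequality needs an argument. If (7) holds, then $(x,\operatorname{diag}X)=\mathbb E(z,z\circ z)$ for a random $z\in B$ satisfying (2). Put $\omega:=z\circ(e-z)$, so that $\mathbb E\omega=w$. We have $Q\circ\omega\omega^T\succeq0$ and $\omega_i^2\le\omega_i/4$. Hence $W:=\mathbb E\,\omega\omega^T$ satisfies (5) and (6).

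Now let $(x,X)$ be optimal for (SDP$_0$) on $B_0$. Lemma 4.2 of Burer and Chen states that $Q_{\mathcal J\mathcal J}\succeq0$ for $\mathcal J:=\{i:w_i>0\}$. Since $x_i^2\le X_{ii}\le x_i$, there are independent random variables $z_i\in[0,1]$ with first two moments $x_i$ and $X_{ii}$. For $i\notin\mathcal J$, the variable $z_i$ is binary. So $z$ satisfies (2), and (7) holds. □

**Example 2.2.** Let $Q=\begin{pmatrix}1&3\\3&1\end{pmatrix}$ and $B=[\frac14,\frac12]^2$. No point of $B$ satisfies (2). By Lemma 3.1 below, (5) nevertheless removes nothing from $\mathcal S(B)$.

In contrast, (SDP$_+$) is infeasible. Testing $Q\circ W\succeq0$ on $(1,-1)$ gives $6W_{12}\le\operatorname{tr}W$. Therefore

$$(e^Tw)^2\le e^TWe\le\tfrac43\operatorname{tr}W\le\tfrac13e^Tw,$$

whereas (4) gives $e^Tw\ge\frac38$.

## 3 The Exact Strength of (SDP$_2$)

Let $\mathcal C:=\{i:Q_{ii}<0\}$. The next lemma shows that the off-diagonal entries of $Q$ play no role in (5).

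**Lemma 3.1.** *Given $w$, a matrix $W$ satisfying (5) exists if and only if $w_{\mathcal C}=0$.*

*Proof.* If (5) holds and $i\in\mathcal C$, then $w_i^2\le W_{ii}\le0$. Conversely, suppose $w_{\mathcal C}=0$ and take $W:=n\operatorname{Diag}(w\circ w)$. Then $W\succeq ww^T$ by the Cauchy–Schwarz inequality, and $Q\circ W$ is diagonal with nonnegative entries. □

For an index set $\mathcal J$, let $B^{\mathcal J}$ be obtained from $B$ by replacing its $i$-th edge with $\operatorname{conv}([l_i,u_i]\cap\{0,1\})$ for every $i\in\mathcal J$. The result may be empty. We abbreviate $\bar B:=B^{[n]}$. This set is a face whenever it is nonempty, as it is for every half-box.

**Theorem 3.2.** *For all $Q$, $c$ and every box $B$, we have $L_2(B)=L_0(B^{\mathcal C})$. In particular, if $\operatorname{diag}(Q)\ge0$, then (SDP$_0$) and (SDP$_2$) give the same bound on every box.*

*Proof.* By Lemma 3.1, (SDP$_2$) minimizes over the pairs in $\mathcal S(B)$ with $w_{\mathcal C}=0$. By (4), the equation $w_i=0$ forces $x_i=0$ if $l_i=0$ and $u_i<1$. It forces $x_i=1$ if $l_i>0$ and $u_i=1$. It is impossible if $l_i>0$ and $u_i<1$. So these pairs lie in $\mathcal S(B^{\mathcal C})$.

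Conversely, take a pair in $\mathcal S(B^{\mathcal C})\subseteq\mathcal S(B)$ and raise $X_{ii}$ to $x_i$ for every free $i\in\mathcal C$. This preserves (3), achieves $w_{\mathcal C}=0$, and does not increase the objective. □

The same operation bounds the benchmark.

**Proposition 3.3.** *If $\operatorname{diag}(Q)\le e$, then $L_*(B)\le L_0(\bar B)+n/8$ for every box $B$.*

*Proof.* We may assume $\bar B\ne\emptyset$. Take an optimal pair for $L_0(\bar B)$ and replace $X$ by $X+\operatorname{Diag}(w)$. This preserves (3) and costs $\frac12\sum_iQ_{ii}w_i\le n/8$. Now $(x,\operatorname{diag}X)=(x,x)$ is a convex combination of the points $(z,z\circ z)$, with $z$ a vertex of $\bar B$. These vertices satisfy (2) vacuously. □

We remark that Lemma 3.1 applies equally to Burer and Chen's relaxation (SDP$_{12}$), which also contains multipliers $y$. One sets its cross blocks to $wx^T$ and $wy^T$ and uses the same $W$.

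## 4 Properties of Random Instances

From here on, the entries $Q_{ij}$ with $i\le j$ and the entries $c_i$ are independent and uniform on $[-1,1]$. Then $Q_{ij}$ has variance $1/3$, and $Q_{ij}^2$ has variance $4/45$.

A symmetric matrix with independent, centered, uniformly bounded entries of variance $\sigma^2$ has norm $(2\sigma+o(1))\sqrt n$ w.h.p. (Füredi and Komlós, 1981). Hence, w.h.p.,

$$\|Q\|\le2\sqrt n,\qquad\|Q\circ Q-\tfrac13ee^T\|\le\sqrt n.\tag{8}$$

### 4.1 The effect of bounding $W$

Factor $\Sigma=PP^T$ with $P\in\Re^{n\times n}$, and let $p_i$ be the rows of $P$. Then (3) becomes a separate condition on each row of $V:=[x,P]$, namely

$$l_i\le x_i\le u_i,\qquad\|p_i\|^2\le(x_i-l_i)(u_i-x_i).$$

The objective becomes $\phi(V):=\frac12\operatorname{tr}(V^TQV)+c^Tx$. Row $i$ of $V$ has squared norm $X_{ii}\le1$. So under (8), any $V$ and $V'$ that are feasible for two possibly different boxes satisfy

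$$|\phi(V)-\phi(V')|\le\big(\tfrac12\|Q\|\,\|V+V'\|_F+\|c\|\big)\|V-V'\|_F\le3n\|V-V'\|_F.\tag{9}$$

**Lemma 4.1.** *Assume (8).*

*(i) If two nonempty boxes $B$ and $B'$ differ in at most $k$ edges, then $L_0(B')\le L_0(B)+5n\sqrt k$.*

*(ii) Every box satisfies $L_0(B)\ge f^*-\frac14\sqrt n\,\|u-l\|^2$.*

*Proof.* For (i), take an optimal $V$ for $B$ and replace each affected row by $(l_i',0)$. Each such row moves by at most $\sqrt2$, and (9) applies. For (ii), use $f(x)\ge f^*$, $\frac12Q\bullet\Sigma\ge-\sqrt n\operatorname{tr}\Sigma$, and $\Sigma_{ii}\le(u_i-l_i)^2/4$. □

By Theorem 3.2, (SDP$_2$) rounds only the coordinates in $\mathcal C$. We now show that (SDP$_+$) behaves as if it rounded all of them. The errors should be compared with $n^{3/2}$, which is the order of $|f^*|$.

**Proposition 4.2.** *Assume (8). On any box, every feasible solution of (SDP$_+$) satisfies*

$$e^Tw\le\tfrac94\sqrt n.\tag{10}$$

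*Consequently, every half-box $B$ satisfies*

$$L_0(\bar B)-5n^{5/4}\ \le\ L_+(B)\ \le\ L_*(B)\ \le\ L_0(\bar B)+n/8.\tag{11}$$

*Proof.* Since $Q\circ W\succeq0$ and $Q_{ii}\le1$,

$$(Q\circ Q)\bullet W=Q\bullet(Q\circ W)\le2\sqrt n\operatorname{tr}(Q\circ W)\le2\sqrt n\operatorname{tr}W.$$

Using (5), (8) and (6), we obtain

$$\tfrac13(e^Tw)^2\le\tfrac13ee^T\bullet W\le(Q\circ Q)\bullet W+\sqrt n\operatorname{tr}W\le\tfrac34\sqrt n\,e^Tw.$$

This gives (10).

Now take an optimal solution of (SDP$_+$) on a half-box $B$. If the $i$-th edge is $[0,\frac12]$, then (4) gives $x_i\le2w_i$. So the squared distance from row $i$ of $V$ to $(0,0)$ is $x_i-w_i\le w_i$. If the edge is $[\frac12,1]$, then $1-x_i\le2w_i$, and the squared distance to $(1,0)$ is $1-x_i-w_i\le w_i$.

Moving these rows to $(0,0)$ and $(1,0)$, respectively, gives a feasible $V'$ for $\bar B$ with $\|V-V'\|_F\le\frac32n^{1/4}$. The first inequality of (11) follows from (9). The other two are Propositions 2.1 and 3.3. □

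### 4.2 The gap at the root

To cover tolerances used in practice, we need an explicit gap between $f^*$ and Shor's bound.

**Proposition 4.3.** *Let $s_n:=n^{3/2}/(2\sqrt3)$. With high probability,*

$$-0.6\,s_n\le f^*\le-0.26\,s_n\qquad\text{and}\qquad L_0(B_0)\le-0.62\,s_n.$$

We use three standard tools; see Boucheron et al. (2013) and Vershynin (2018).

- *Bounded differences.* A function of $m$ independent variables, each of which can change it by $O(1)$, is sub-Gaussian about its mean with variance proxy $O(m)$.
- *Talagrand's inequality.* A convex $\Lambda$-Lipschitz function of independent, uniformly bounded variables is sub-Gaussian about its mean with variance proxy $O(\Lambda^2)$.
- *The Sudakov–Fernique inequality.* If all increments of one centered Gaussian process have variance at most those of another, then its expected maximum is no larger.

*Proof.* Let $A$ be $-\sqrt3\,Q$ with its diagonal set to zero. Define

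$$M:=\max_{x\in B_0}x^TAx,\qquad S:=\max_{(x,X)\in\mathcal S(B_0)}A\bullet X.$$

Then $f^*=-M/(2\sqrt3)+O(n)$ and $L_0(B_0)=-S/(2\sqrt3)+O(n)$. By bounded differences, $M$ and $S$ have variance $O(n^2)$. It therefore suffices to prove, for large $n$, that

$$0.264\,n^{3/2}\le\mathbb EM\le0.5999\,n^{3/2},\qquad\mathbb ES\ge0.621\,n^{3/2}.\tag{12}$$

*Upper bound on $\mathbb EM$.* The maximum is attained at a binary point. Let $M_k$ be the maximum over binary points with $k$ ones. Bounded differences gives $\mathbb EM\le\max_k\mathbb EM_k+O(n\sqrt{\log n})$.

We pass to Gaussian entries by Lindeberg's argument, as in Chatterjee (2005). The function $\beta^{-1}\log\sum_x\exp(\beta x^TAx)$, summed over these points, is within $n/\beta$ of $M_k$. Its third derivative in each entry is $O(\beta^2)$. Replacing the entries one at a time by standard Gaussians thus changes its mean by $O(n^2\beta^2)$. With $\beta=n^{-1/3}$, the total error is $O(n^{4/3})$.

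Let $x$ and $y$ each have $k$ ones, $q$ of them in common. The variance of $x^TAx-y^TAy$ is

$$4(k-q)(k+q-1)\le4k\|x-y\|^2.$$

So the Gaussian version of $\mathbb EM_k$ is at most $2\sqrt k\,\mathbb E\max_xZ^Tx$, where $Z$ is a standard Gaussian vector. We have $Z^Tx\le\sum_i(Z_i+0.3)_+-0.3k$ and $\mathbb E(Z_1+0.3)_+<0.5668$. The bound in (12) follows from

$$\max_{t\ge0}\ 2\sqrt t\,(0.5668-0.3t)=\tfrac43(0.5668)\sqrt{0.5668/0.9}<0.5998.$$

*Lower bound on $\mathbb EM$.* Put $g:=Ae/\sqrt n$, and choose $b$ with $\sin b=0.28$ and $\cos b=0.96$. Define

$$\xi(t):=\tfrac12\big(1+\sin(b+t/2)\big),\qquad\hat x_i:=\xi(g_i),\qquad\hat d_i:=\tfrac12\cos(b+g_i/2).$$

Then $\hat d_i^{\,2}=\hat x_i(1-\hat x_i)$.

For $i\ne j$, the variables $A_{ij}$, $g_i-A_{ij}/\sqrt n$ and $g_j-A_{ij}/\sqrt n$ are independent. A Taylor expansion in $A_{ij}$ and the central limit theorem give

$$\sqrt n\,\mathbb E[A_{ij}\hat x_i\hat x_j]\to2\,\mathbb E\xi(Z_1)\,\mathbb E\xi'(Z_1).$$

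With $\mu:=\exp(-1/8)$, it follows that

$$n^{-3/2}\,\mathbb E[\hat x^TA\hat x]\to(1+0.28\mu)(0.24\mu)>0.264,\qquad\mathbb E\hat d_i\to0.48\mu.\tag{13}$$

This proves the lower bound on $\mathbb EM$.

*Lower bound on $\mathbb ES$.* We add a covariance built from the top eigenvectors of $A$, following an idea of Montanari and Sen (2016). Let $\chi\ge0$ be continuous, supported in $[1.995,3]$, and of integral 1 against the semicircle law on $[-2,2]$. Put $R:=\max\chi$ and $H^0:=\chi(A/\sqrt n)$.

The spectral measure of $A/\sqrt n$ at any one coordinate vector converges in probability to the semicircle law. This follows, for example, from the convergence of diagonal resolvent entries in Erdős et al. (2012). Removing the diagonal changes $A/\sqrt n$ by only $o(1)$ in norm. Hence

$$\mathbb E|H^0_{11}-1|\to0,\qquad\liminf n^{-3/2}\,\mathbb E[A\bullet H^0]\ge1.995.$$

Let $D$ be diagonal with $D_{ii}:=\max\{1,H^0_{ii}\}^{-1/2}$. Then $\hat H:=DH^0D$ belongs to

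$$\mathcal H:=\{H\ :\ 0\preceq H\preceq RI,\ \operatorname{diag}(H)\le e\}.$$

Moreover, $\mathbb E\|\hat H-H^0\|_F\le2R\,\mathbb E\|I-D\|_F=o(\sqrt n)$ and $\|A\|_F\le2n$. So $\mathbb E[A\bullet\hat H]\ge1.99\,n^{3/2}$.

It remains to deal with the dependence between $\hat H$ and $\hat d$. For a deterministic $d\in[-\frac12,\frac12]^n$, let

$$\Psi(A,d):=\max_{H\in\mathcal H}A\bullet(H\circ dd^T),\qquad\psi(d):=\mathbb E\,\Psi(A,d).$$

By permutation symmetry, $\mathbb E[A_{ij}\hat H_{ij}]$ is the same for all $i\ne j$. Therefore

$$\psi(d)\ge\mathbb E[A\bullet\hat H]\ \frac{(e^Td)^2-\|d\|^2}{n(n-1)}.\tag{14}$$

The function $\Psi(\cdot,d)$ is convex and $R\sqrt n$-Lipschitz in the independent entries of $A$. Rounding $d$ to a grid of mesh $1/n$ changes it by $O(n)$. Talagrand's inequality, applied at the $(n+1)^n$ grid points, gives

$$\mathbb E\sup_d|\Psi(A,d)-\psi(d)|=O(n\sqrt{\log n}).$$

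We may thus substitute $\hat d$ into (14). By (13) and Jensen's inequality,

$$\liminf n^{-3/2}\,\mathbb E\,\Psi(A,\hat d)\ge1.99(0.48\mu)^2>0.357.$$

For each $H\in\mathcal H$, the choice $x=\hat x$, $\Sigma=H\circ\hat d\hat d^T$ satisfies (3) on $B_0$. Hence $S\ge\hat x^TA\hat x+\Psi(A,\hat d)$, which completes (12). □

### 4.3 Widening fixed coordinates lowers the bound

The next proposition is the main ingredient in our comparisons. A fixed coordinate acquires a standard deviation of order $\eta$ when its mean moves by only $O(\eta^2)$. If the relaxation has a gap, that deviation can be correlated with the existing covariance, and the objective falls to first order in $\eta$. The difficulty is to prove this simultaneously for exponentially many boxes.

Let $\mathcal B_K$ be the family of boxes in which every edge is $\{0\}$, $\{1\}$, or a dyadic interval of length at least $2^{-K}$. It has at most $2^{(K+2)n}$ members, and $\mathcal B_0$ is the family of faces.

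We use the following case of an inequality of Carbery and Wright (2001). There is an absolute constant $C_0$ such that every nonzero, nonnegative quadratic polynomial $q$ of a random vector with a log-concave density satisfies

$$\Pr(q\le t\,\mathbb Eq)\le C_0\sqrt t\qquad\forall\,t>0.\tag{15}$$

**Proposition 4.4.** *Fix an integer $K\ge0$ and $\alpha,\varepsilon\in(0,1]$. There is $\gamma>0$ for which the following holds w.h.p., simultaneously for all $F$, $G$ and $h\in(0,1]$.*

*Suppose $F\in\mathcal B_K$ satisfies $L_0(F)\le f^*-\varepsilon n^{3/2}$. Suppose $G\supseteq F$ is a box in which at least $\alpha n$ of the fixed coordinates of $F$ have edges of length at least $h$. Then*

$$L_0(G)\le L_0(F)-\gamma h\,n^{3/2}.$$

*Proof.* For each $F\in\mathcal B_K$, let $(x,X)$ be the optimal solution of least norm for $L_0(F)$, and put $P:=\Sigma^{1/2}$. Let $r_j:=\sum_iQ_{ji}p_i$ be the rows of $QP$.

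We first find $\kappa\in(0,1]$ such that, w.h.p., every $F$ satisfying the hypothesis and every set $\mathcal J$ of at least $\alpha n$ of its fixed coordinates satisfy

$$\sum_{j\in\mathcal J}\|r_j\|\ge\kappa\,n^{3/2}.\tag{16}$$

*Conditioning.* Fix $F\in\mathcal B_K$ and such a set $\mathcal J$, independently of the data. Note that $p_j=0$ for $j\in\mathcal J$. Choose $m:=\lceil\alpha n/3\rceil$ disjoint pairs $\pi=(j,j')$ in $\mathcal J$ such that $j$ and $j'$ are fixed at the same value. For $i\notin\mathcal J$, put

$$s_{\pi i}:=Q_{ji}+Q_{j'i},\qquad d_{\pi i}:=Q_{ji}-Q_{j'i},\qquad a_{\pi i}:=2-|s_{\pi i}|.$$

Let $\mathcal G$ be the $\sigma$-field generated by $c$, the sums $s_{\pi i}$, and the independent entries of $Q$ that occur in none of these sums. Given $\mathcal G$, the differences $d_{\pi i}$ are independent and uniform on $[-a_{\pi i},a_{\pi i}]$.

Throughout $\mathcal S(F)$ we have $X_{ji}=X_{j'i}$. So the objective on $\mathcal S(F)$ does not involve the differences, and $P$ is $\mathcal G$-measurable. The variables

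$$q_\pi:=\|r_j-r_{j'}\|^2=\Big\|\sum_{i\notin\mathcal J}d_{\pi i}\,p_i\Big\|^2$$

are therefore independent given $\mathcal G$, and

$$\mathbb E[q_\pi\mid\mathcal G]=\tfrac13\sum_{i\notin\mathcal J}a_{\pi i}^2\Sigma_{ii}.$$

*A union bound.* Let $\mathcal A$ be the $\mathcal G$-measurable event that $\mathbb E[q_\pi\mid\mathcal G]\ge\varepsilon^2n/4$ for all $\pi$. Let $t>0$ be small. By (15), the probability that $\mathcal A$ occurs and at least $m/2$ pairs have $q_\pi\le t\varepsilon^2n/4$ is at most

$$2^m\big(C_0\sqrt t\big)^{m/2}.$$

Choose $t=t(K,\alpha)\le1$ so that this is at most $2^{-(K+4)n}$. There are at most $2^{(K+3)n}$ choices of $(F,\mathcal J)$. So w.h.p., for all of them, $\mathcal A$ implies

$$\sum_{j\in\mathcal J}\|r_j\|\ge\sum_\pi\sqrt{q_\pi}\ge\frac m2\cdot\frac{\varepsilon\sqrt{tn}}2.$$

This is (16) with $\kappa:=\alpha\varepsilon\sqrt t/12$.

*The hypothesis implies $\mathcal A$.* For distinct $i,j,j'$, the inequality $2-|Q_{ji}+Q_{j'i}|<\sqrt\varepsilon$ has probability $\varepsilon/4$. By Hoeffding's inequality, w.h.p. every pair $j\ne j'$ has at most $\varepsilon n$ such exceptional indices $i$. Assume this and (8).

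Since $f(x)\ge f^*$, the hypothesis on $F$ gives $\frac12Q\bullet\Sigma\le-\varepsilon n^{3/2}$, and hence $\operatorname{tr}\Sigma\ge\varepsilon n$. As $\Sigma_{ii}\le\frac14$, the exceptional indices contribute at most $\varepsilon n/4$ to this trace. Thus

$$\mathbb E[q_\pi\mid\mathcal G]\ge\tfrac13\cdot\varepsilon\cdot\tfrac34\varepsilon n=\varepsilon^2n/4.$$

So $\mathcal A$ occurs, and (16) is proved.

*The perturbation.* Given $G$ and $h$, let $\mathcal J$ consist of the fixed coordinates of $F$ whose edges in $G$ have length at least $h$. Put $\eta:=\kappa h/14$. Let $Y$ have rows $-r_j/\|r_j\|$ for those $j\in\mathcal J$ with $r_j\ne0$, and zero rows elsewhere.

Replace $P$ by $P+\eta Y$. For each $j\in\mathcal J$, move $x_j$ into its edge of $G$ by $\sigma:=2\eta^2/h\le h/2$. The result is feasible for $G$ because $\sigma(h-\sigma)\ge\eta^2$.

By (16) and (8), the change in $P$ changes the objective by at most $(-\eta\kappa+\eta^2)n^{3/2}$. By (9), applied with $P=0$, the change in $x$ raises $f$ by at most $3\sigma n^{3/2}$. The total change is at most

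$$\big(-\eta\kappa+7\eta^2/h\big)n^{3/2}=-\frac{\kappa^2}{28}\,h\,n^{3/2}.$$

So $\gamma:=\kappa^2/28$ works. □

## 5 Comparison Within Branch-and-Bound

### 5.1 The algorithm

We follow the rules of Burer and Chen. A box is split by bisecting its longest edge, with ties broken by smallest index. So the coordinates are bisected cyclically, and the nodes of depth at most $n$ are half-boxes. Given an incumbent value $U$, a node with bound $L$ is fathomed if it is infeasible or

$$\frac{U-L}{\max\{1,\frac12(|U|+|L|)\}}<\mathit{tol}.$$

We fix $\mathit{tol}\in(0,0.03]$, which includes their value $10^{-3}$. To isolate the effect of the lower bounds, we take $U=f^*$.

Since $f^*\le-1$ w.h.p., a node is then fathomed exactly when $L>\tau$, where

$$\tau:=\frac{2+\mathit{tol}}{2-\mathit{tol}}\,f^*.$$

Call a node *open* for a relaxation if its bound is at most $\tau$. Ancestors of open nodes are open. Let $N_0,N_2,N_+,N_*$ count the open nodes. A run with $N$ open nodes processes $2N+1$ nodes, whatever the order of node selection.

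The factor multiplying $f^*$ in $\tau$ lies in $(1,1.031)$, and $1.031\cdot0.6<0.62$. By Proposition 4.3, there is $\varepsilon=\varepsilon(\mathit{tol})\in(0,1)$ such that, w.h.p.,

$$L_0(B_0)+2\varepsilon n^{3/2}\ \le\ \tau\ \le\ f^*-2\varepsilon n^{3/2}.\tag{17}$$

We keep this $\varepsilon$ for the rest of the paper and put $\alpha:=\varepsilon^2/50$. Call a face $F$ *low* if $L_0(F)\le\tau+5n^{5/4}$.

**Lemma 5.1.** *For each $\delta\in(0,1]$ there is $\gamma_\delta>0$ such that the following hold w.h.p.*

*(i) A face $F$ with at most $2\alpha n$ fixed coordinates has $L_0(F)\le\tau-\varepsilon n^{3/2}$.*

*(ii) If a half-box $B$ has $L_+(B)\le\tau$, then $\bar B$ is low.*

*(iii) A low face $F$ has $L_0(F)\le f^*-\varepsilon n^{3/2}$ and at least $4\varepsilon n$ free coordinates.*

*(iv) If a face $G$ is obtained from a low face by freeing at least $\delta n$ coordinates, then $L_0(G)\le\tau-\gamma_\delta n^{3/2}$.*

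*Proof.* Part (i) follows from (17) and Lemma 4.1(i), since $5\sqrt{2\alpha}=\varepsilon$. Part (ii) follows from (11). Part (iii) follows from (17) and Lemma 4.1(ii).

For (iv), part (iii) allows us to apply Proposition 4.4 with parameters $(0,\delta,\varepsilon)$ and $h=1$. We take $\gamma_\delta$ to be half of the resulting $\gamma$, which absorbs the term $5n^{5/4}$. □

### 5.2 The four trees

**Theorem 5.2.** *Consider uniform random instances, the bisection rule above, $U=f^*$, and a fixed $\mathit{tol}\in(0,0.03]$. There is $\lambda=\lambda(\mathit{tol})>0$ such that, for every fixed $\delta>0$, the following hold w.h.p.:*

*(a) $N_0\ge2^{\lambda n}N_2$;*

*(b) $N_2\ge2^{\lambda n}N_+$;*

*(c) $2^{\lambda n}\le N_*\le N_+\le2^{\delta n}N_*$.*

*Proof.* By Lemma 5.1(i) and (11), all nodes of depth at most $2\alpha n$ are open for all four relaxations. Hence $N_*\ge2^{\lfloor2\alpha n\rfloor}$.

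Call a node *deep* if its depth is at least $\alpha n$. Fewer than $2^{\alpha n+1}$ nodes are not deep. So for each relaxation, at least half of the open nodes are deep.

Choose $K\ge1$ with $4^{-K}\le\varepsilon$. By Lemma 4.1(ii) and (17), no node of depth $Kn$ is open. All open nodes therefore belong to $\mathcal B_K$.

W.h.p., the first $\lceil\alpha n\rceil$ diagonal entries of $Q$ include at least $\alpha n/3$ of each sign. Let $\gamma$ be given by Proposition 4.4 for $(K,\alpha/3,\varepsilon)$, and set

$$\eta:=\gamma2^{-K},\qquad k:=\big\lfloor\min\{(\eta/10)^2,4\varepsilon\}\,n\big\rfloor.$$

By Lemma 4.1(i), changing $k$ edges of a box raises $L_0$ by at most $\frac12\eta n^{3/2}$, provided the box stays nonempty.

(a) Let $B$ be deep and open for (SDP$_2$). By Theorem 3.2, $L_0(B^{\mathcal C})\le\tau$. At least $\alpha n/3$ coordinates are fixed in $B^{\mathcal C}$, and their edges in $B$ have length at least $2^{-K}$. Proposition 4.4, with $F=B^{\mathcal C}$ and $G=B$, gives

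$$L_0(B)\le\tau-\eta n^{3/2}.$$

So all $2^k$ nodes exactly $k$ levels below $B$ are open for (SDP$_0$). Different nodes $B$ have disjoint sets of such descendants. Hence $N_0\ge2^{k-1}N_2$.

(b) By Lemma 5.1(ii) and (iii), no node of depth $n$ is open for (SDP$_+$). Its open nodes are thus half-boxes, and the same two parts show that they have depth at most $(1-4\varepsilon)n$.

Let $B$ be deep and open for (SDP$_+$). The face $\bar B$ is low. At least $\alpha n/3$ of its fixed coordinates lie outside $\mathcal C$, and these have edges of length $\frac12$ in $B^{\mathcal C}$. Proposition 4.4, with $F=\bar B$ and $G=B^{\mathcal C}$, gives

$$L_0(B^{\mathcal C})\le\tau+5n^{5/4}-\eta n^{3/2}.$$

Let $D$ lie exactly $k$ levels below $B$. Since $k\le4\varepsilon n$, the node $D$ is still a half-box. So $D^{\mathcal C}$ is nonempty and differs from $B^{\mathcal C}$ in at most $k$ edges. It follows that $L_2(D)=L_0(D^{\mathcal C})\le\tau$. Counting as before, $N_2\ge2^{k-1}N_+$.

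(c) Proposition 2.1 gives $N_*\le N_+$. For the last inequality, we may assume $\delta\le1$. Put $k':=\lceil\delta n/2\rceil$.

Let $B$ be open for (SDP$_+$) and have depth at least $k'$. Let $D$ be its ancestor $k'$ levels above. Then $\bar D$ is obtained from the low face $\bar B$ by freeing $k'$ coordinates. By (11) and Lemma 5.1(iv),

$$L_*(D)\le\tau-\gamma_{\delta/2}\,n^{3/2}+n/8\le\tau.$$

Each $D$ arises from at most $2^{k'}$ nodes $B$, and fewer than $2^{k'}$ nodes have depth less than $k'$. Hence $N_+\le2^{k'}(N_*+1)\le2^{\delta n}N_*$. □

The proof uses the strength of (SDP$_+$) only through (10). The theorem therefore remains true if (SDP$_+$) is replaced by (SDP$_0$) plus the single linear inequality (10). That inequality is valid whenever (8) holds, and (8) can be checked by computing two matrix norms.

## 6 Comparison Under Arbitrary Branching

One might suspect that (SDP$_0$) loses only because bisection is a poor rule. Splitting very close to 0 or 1, for example, imitates the fixing of a coordinate. In this section we rule out all such remedies.

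A *branching tree* is a finite binary tree of boxes with root $B_0$. Each internal node is divided into its parts $x_i\le a$ and $x_i\ge a$, for some $i$ and some $a\in(l_i,u_i)$. These choices may depend on the data in any way. Let $T_0$, $T_+$ and $T_*$ be the least number of leaves in a branching tree all of whose leaves satisfy $L_0>\tau$, $L_+>\tau$ and $L_*>\tau$, respectively.

**Theorem 6.1.** *Consider uniform random instances, $U=f^*$, and a fixed $\mathit{tol}\in(0,0.03]$. There is $\lambda=\lambda(\mathit{tol})>0$ such that, for every fixed $\delta>0$, w.h.p.*

$$T_0\ge2^{\lambda n}T_+\qquad\text{and}\qquad2^{\lambda n}\le T_*\le T_+\le2^{\delta n}T_*.$$

### 6.1 From branching trees to decision trees

A *decision tree* successively queries distinct coordinates of an unknown $s\in\{0,1\}^n$. We identify each of its nodes with the face determined by the answers so far.

Extend a decision tree arbitrarily to depth $n$. Its low nodes are closed under taking ancestors, and by Lemma 5.1(iii) none has depth $n$. Replace each query at a low node by a bisection of the same coordinate, and stop at the first nodes that are not low. By Lemma 5.1(ii), the resulting leaves have $L_+>\tau$. Thus

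$$T_+\le1+\#\{\text{low nodes of the extended tree}\}.\tag{18}$$

Next, take a branching tree $\mathcal T$ and offsets $\zeta_i\in[0,\frac14]$. Put $z_i(0):=\zeta_i$ and $z_i(1):=1-\zeta_i$. We build a decision tree $\mathcal T_\zeta$ by following the point $(z_i(s_i))_{i\in[n]}$ down $\mathcal T$, sending ties to the first child. The bit $s_i$ is queried the first time a split separates $z_i(0)$ from $z_i(1)$.

Each leaf $F$ of $\mathcal T_\zeta$ ends at a leaf $B(F)$ of $\mathcal T$, and distinct leaves end at distinct leaves. By construction, the $i$-th edge of $B(F)$ contains

$$z_i(s_i)\ \text{ if }i\text{ is fixed at }s_i\text{ in }F,\qquad[\zeta_i,1-\zeta_i]\ \text{ if }i\text{ is free in }F.\tag{19}$$

### 6.2 Proof of Theorem 6.1

*Comparison of $T_+$ and $T_*$.* We may assume $\delta\le1$. Let $\mathcal T$ attain $T_*$, and take $\zeta=0$. Every leaf $F$ of $\mathcal T_\zeta$ is contained in $B(F)$. By Proposition 3.3,

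$$L_0(F)+n/8\ge L_*(F)\ge L_*(B(F))>\tau.$$

By Lemma 5.1(i), every leaf has depth greater than $2\alpha n$, so $T_*\ge2^{2\alpha n}$.

By Lemma 5.1(iv), no low node of the extended tree lies $\delta n/2$ or more levels below a leaf of $\mathcal T_\zeta$. Now (18) gives

$$T_+\le1+T_*+2^{\delta n/2+1}T_*\le2^{\delta n}T_*.$$

The inequality $T_*\le T_+$ follows from Proposition 2.1.

*Comparison of $T_0$ and $T_+$.* Proposition 4.4 gives little for boxes with very short edges. We use random offsets to avoid nearly all such boxes. Choose constants in the following order.

1. Let $\gamma\le\varepsilon$ be valid in Proposition 4.4 for $(0,\alpha,\varepsilon)$, and put $\rho:=(\gamma/18)^2$.
2. Choose $\nu\in(0,1]$ with $(1-\rho)^\alpha\le2^{-2\nu}$.
3. Choose $h\in(0,\frac14]$ so that $\eta:=\gamma h/2$ is at most the constant $\gamma_\nu$ of Lemma 5.1.

This order is possible because $\gamma$ does not depend on $h$.

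Let $\mathcal T$ attain $T_0$. Call a leaf of $\mathcal T$ *thin* if at least $\alpha n$ of its edges are shorter than $h$, and *wide* otherwise. Give each leaf $F$ of $\mathcal T_\zeta$ the same label as $B(F)$.

*Choice of offsets.* Independently set each $\zeta_i$ to $h$ with probability $\rho$, and to 0 otherwise. An edge shorter than $h$ contains at most one of the points $0,h,1-h,1$. By (19), a given thin leaf of $\mathcal T$ is therefore reached with probability at most $(1-\rho)^{\alpha n}\le2^{-2\nu n}$.

By Markov's inequality, we can fix offsets such that at most $4\rho n$ of them are nonzero and

$$\#\{\text{thin leaves of }\mathcal T_\zeta\}\le2\cdot2^{-2\nu n}\,T_0.\tag{20}$$

*Bounds at the leaves.* Let $F$ be a leaf of $\mathcal T_\zeta$, and let $G$ be the smallest box containing $F$ and $B(F)$. By (19), each endpoint of the $i$-th edge of $G$ is within $\zeta_i$ of the corresponding endpoint for $B(F)$.

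Take an optimal $V$ for $L_0(G)$. Apply to $x_i$ the increasing affine map from the $i$-th edge of $G$ onto that of $B(F)$, and multiply $p_i$ by the slope of this map. The result is feasible for $B(F)$. Each of $x_i$ and $p_i$ moves by at most $\zeta_i$; for $p_i$ we use that $\|p_i\|$ is at most half the length of the edge of $G$. By (9), the objective changes by at most

$$3n\sqrt{8\rho n}\,h\le9h\sqrt\rho\,n^{3/2}=\eta n^{3/2}.$$

Since $L_0(B(F))>\tau$, we conclude that

$$L_0(F)\ge L_0(G)>\tau-\eta n^{3/2}\qquad\text{for every leaf }F.\tag{21}$$

As $\eta\le\varepsilon$, Lemma 5.1(i) shows that $F$ has more than $2\alpha n$ fixed coordinates.

Suppose $F$ is wide. Then at least $\alpha n$ of these coordinates have edges of length at least $h$ in $G$. If $L_0(F)\le f^*-\varepsilon n^{3/2}$, Proposition 4.4 gives $L_0(F)\ge L_0(G)+2\eta n^{3/2}$. Otherwise, (17) gives $L_0(F)>\tau+\varepsilon n^{3/2}$. In both cases,

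$$L_0(F)>\tau+\eta n^{3/2}\qquad\text{for every wide leaf }F.\tag{22}$$

*Counting the low nodes.* Extend $\mathcal T_\zeta$ to depth $n$. Its low nodes are of three kinds.

First, a low node may lie at or below a leaf of $\mathcal T_\zeta$. That leaf is then low, so it is thin by (22). By (21) and Lemma 5.1(iv), the node lies fewer than $\nu n$ levels below it. This accounts for at most $2^{\nu n+1}$ nodes per thin leaf.

Second, a low node may be a proper ancestor of a thin leaf. This accounts for at most $n$ nodes per thin leaf.

Third, a low node may be an internal node of $\mathcal T_\zeta$ with only wide leaves below it. Put $k:=\lfloor(\eta/10)^2n\rfloor$. By Lemma 4.1(i), its descendants within $k$ levels satisfy

$$L_0\le\tau+5n^{5/4}+\tfrac12\eta n^{3/2}.$$

By (22), none of them is a leaf of $\mathcal T_\zeta$. So the node has $2^k$ descendants in $\mathcal T_\zeta$ exactly $k$ levels below it. These sets of descendants are disjoint for different nodes, and $\mathcal T_\zeta$ has fewer than $2T_0$ nodes. Hence there are at most $2^{1-k}T_0$ nodes of the third kind.

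Combining these counts with (18), (20) and $T_0\ge T_*\ge2^{2\alpha n}$, we obtain

$$\frac{T_+}{T_0}\le2^{-2\alpha n}+2^{1-2\nu n}\big(2^{\nu n+1}+n\big)+2^{1-k}.$$

The right side is at most $2^{-\lambda n}$ for some $\lambda\in(0,2\alpha)$ depending only on $\mathit{tol}$. □

## 7 Conclusion

The relaxed second-order condition of Burer and Chen carries exactly the information that coordinates with $Q_{ii}<0$ are binary. On uniform random instances, with an optimal incumbent and a fixed tolerance of at most $0.03$, this already shrinks the bisection tree by an exponential factor. Bounding the diagonal of $W$ gives a second exponential factor. After that, even the exact convex hull in $(x,\operatorname{diag}X)$ saves only a factor $2^{o(n)}$.

Our exponents are small, and the theorems make no prediction for $n=20$. We have not located (SDP$_2$) between the other relaxations under optimal branching, since an optimal tree might branch mainly on the coordinates in $\mathcal C$. We also do not determine whether relaxed first-order conditions give another exponential factor on these instances. The upper bounds on $N_+$ and $T_+$ rely on Proposition 3.3, which holds for any convex constraint on $(x,\operatorname{diag}X)$ that retains the binary points of the box. So an added constraint that saves a further exponential factor must either cut off binary points or involve the off-diagonal entries of $X$.

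## References

P. Bonami, O. Günlük, and J. Linderoth. Globally solving nonconvex quadratic programming problems with box constraints via integer programming methods. *Mathematical Programming Computation*, 10:333–382, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Burer and J. Chen. Relaxing the optimality conditions of box QP. Manuscript, University of Iowa, October 2007. Revised version in *Computational Optimization and Applications*, 48(3):653–673, 2011.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

X. Chen, J. Peng, and S. Zhang. Sparse solutions to random standard quadratic optimization problems. *Mathematical Programming*, 141:273–293, 2013.

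V. Chvátal. Hard knapsack problems. *Operations Research*, 28:1402–1411, 1980.

S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 229:1435–1515, 2012.

Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241, 1981.

L. Galli and A. N. Letchford. A binarisation heuristic for non-convex quadratic programming with box constraints. *Operations Research Letters*, 46:529–533, 2018.

P. Hansen, B. Jaumard, M. Ruiz, and J. Xiong. Global minimization of indefinite quadratic functions subject to box constraints. *Naval Research Logistics*, 40:373–392, 1993.

A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016.

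I. G. Rosenberg. 0-1 optimization and non-linear programming. *RAIRO*, 6:95–97, 1972.

H. D. Sherali and W. P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1997.

N. Shor. Quadratic optimization problems. *Soviet Journal of Computer and Systems Science*, 25:1–11, 1987.

D. Vandenbussche and G. Nemhauser. A branch-and-cut algorithm for nonconvex quadratic programs with box constraints. *Mathematical Programming*, 102(3):559–575, 2005.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

E. A. Yıldırım. Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. Technical report, Optimization Online, June 2025.
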